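# Particles of $f$-Divergence Gradient Flows Come to Rest

Claude

*Autonomous unpublished manuscript*

## Abstract

Euler particle transport (EPT) builds a generative map by moving particles along the Wasserstein gradient flow of an $f$-divergence. Its convergence theory concerns the law of the particles. We ask whether the particles themselves converge, and how far they travel. We show that, for every $f$ with $f''>0$ and every positive $C^1$ target density, almost every trajectory has finite length and the endpoint has the target law. No moment condition, curvature bound or functional inequality is assumed. We also bound the mean path length by an explicit integral of the isoperimetric profile of the target. This bound does not depend on $f$, and it is attained. For an equally weighted mixture $\nu$ of $n$ Gaussians of variance $\sigma^2$, whose centers are connected by steps of length at most $D$, it gives $(n-1)D/2+\sigma\sqrt{2\,\mathrm{KL}(\mu\|\nu)}$ from any reference $\mu$ in any dimension. Both constants are sharp. The bound obtained from the log-Sobolev inequality is exponential in $D^2/\sigma^2$. For smooth nondegenerate flows the limiting map is a diffeomorphism between open sets of full measure, and the forward Euler error is of first order uniformly in time.

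## 1 Introduction

An implicit generative model is a map that turns a simple reference distribution into a target distribution. One way to construct such a map is to move particles in a direction that decreases a divergence from the target, and to send each starting point to the place where its particle ends up. Gao, Huang, Jiao, Liu, Lu and Yang (2020) develop this idea for $f$-divergences under the name Euler particle transport (EPT). For the Kullback–Leibler (KL) divergence, the underlying flow is the one used by Otto and Villani (2000) and by Kim and Milman (2012).

The construction presupposes that a particle ends up somewhere. Convergence of the law does not imply this, since particles can circulate while their law hardly changes. Energy dissipation does not imply it either. It makes the speed square integrable in time, and even a bounded trajectory of a smooth gradient flow in the plane can spiral forever (Palis and de Melo, 1982).

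The usual remedy is a curvature bound or a functional inequality for the equilibrium measure. In EPT the equilibrium is the data distribution. It may have heavy tails, so that no Poincaré inequality holds, or separated modes, so that the constants are exponentially large.

We prove that the particles always come to rest when the target has a positive $C^1$ density. The mean distance still to be travelled inside a ball is at most a constant times the current total variation error. The constant depends on neither the divergence nor the reference (Theorem 3.1).

We then give a sharp bound on the mean length of the whole path (Theorem 4.1). For Gaussian mixtures it is linear in the separation of the modes and stays bounded as their width tends to zero (Theorem 4.2). Thus barriers can make the flow exponentially slow without making its paths long. Finally, we study the regularity of the limiting map and its approximation by Euler maps on an infinite horizon (Theorem 5.1). All proofs are in the appendix.

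## 2 Euler particle transport and path length

Let $\nu$ be a probability measure on $\mathbb R^m$ with a positive density $p\in C^1(\mathbb R^m)$. Let $\mu$ be a reference distribution with density $q$. Let $f\in C^2(0,\infty)$ satisfy $f''>0$ and $f(1)=0$, and put $\mathbb D_f(\mu\|\nu)=\int f(q/p)\,d\nu$, with $f(0)=f(0+)$. These assumptions hold throughout. They cover the KL, Pearson $\chi^2$, Jensen–Shannon and logD divergences used by Gao et al. (2020).

**Velocity field.** Write $\mu_t=r_t\nu$ for the law at time $t$. The particles solve
$$\dot X_t=v_t(X_t),\qquad v_t=-f''(r_t)\nabla r_t,\qquad X_0\sim\mu .\tag{2.1}$$
Define
$$P(u)=\int_1^u af''(a)\,da,\qquad w_t=P(r_t),\qquad Lg=p^{-1}\nabla\cdot(p\nabla g).$$
Then $r_tv_t=-\nabla w_t$, and the continuity equation becomes
$$\partial_tr_t=Lw_t,\qquad r_0=q/p.\tag{2.2}$$
This equation is linear for KL. For $\chi^2$ it is a weighted porous medium equation.

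**Path length.** The distance travelled after time $t$ is $\ell_t=\int_t^\infty|\dot X_\tau|\,d\tau$, and $\ell=\ell_0$. Its mean is
$$\mathbb E\,\ell=\int_0^\infty\!\!\int|\nabla w_t|\,d\nu\,dt.\tag{2.3}$$

**The basic mechanism.** Informally, consider the region of target mass $\theta$ on which $r_t$ is largest. Its excess mass decreases at a rate equal to the flux through its boundary. The total flux through this moving boundary is therefore at most the initial excess, however slow the flow is. Isoperimetry converts these fluxes into a bound on (2.3). For a general target the conversion degenerates as $\theta$ approaches $0$ or $1$. Theorem 3.1 needs a second, local argument for those extreme ranks.

## 3 Convergence of the particles

Equation (2.2) can be degenerate, so we use weak solutions with entropy inequalities, in the spirit of Carrillo (1999). Let $J=P((0,\infty))$, and let $B_R$ be the open ball of radius $R$ about the origin.

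**Definition.** An *$f$-flow* is a curve $r\in C([0,\infty);L^1(\nu))$ of probability densities with respect to $\nu$ that has the following two properties.

1. For every finite $T$, $w=P(r)$ belongs to $L^1(0,T;W^{1,1}_{\rm loc})$ and $\int_0^T\!\int|\nabla w_t|\,d\nu\,dt<\infty$.
2. Let $0\le\zeta\in C_c^1(\mathbb R^m)$. Let $\psi\in C^1(\mathbb R)$ be nondecreasing with $\psi'$ compactly supported in $J$, and put $\beta(u)=\int_0^u\psi(P(a))\,da$. Then, for $0\le t_1<t_2$,
$$\int\zeta\beta(r_{t_2})\,d\nu+\int_{t_1}^{t_2}\!\!\int\big[\zeta\psi'(w)|\nabla w|^2+\psi(w)\nabla\zeta\cdot\nabla w\big]d\nu\,dt\le\int\zeta\beta(r_{t_1})\,d\nu.\tag{3.1}$$

Its velocity is $v_t=-\nabla w_t/r_t$ on $\{r_t>0\}$ and zero elsewhere. A *particle process* is a process with locally absolutely continuous paths such that $X_t\sim\mu_t$ for all $t$ and $\dot X_t=v_t(X_t)$ for almost every $t$.

The choices $\psi=\pm1$ give (2.2). By the chain rule, every smooth positive solution of unit mass with $\int_0^T\!\int|v_t|^2d\mu_t\,dt<\infty$ for all $T$ is an $f$-flow. Identity (2.3) holds for every particle process, because $\nabla w_t=0$ almost everywhere on $\{r_t=0\}$.

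**Proposition 3.1.** *If $\mathbb D_f(\mu\|\nu)<\infty$, there is an $f$-flow starting from $\mu$, and it has a particle process.*

The next theorem and those of Section 4 apply to every $f$-flow and every particle process. They do not rely on uniqueness.

**Theorem 3.1.** *Let $\varepsilon_t=\|r_t-1\|_{L^1(\nu)}$.*

*(i) $\varepsilon_t$ decreases to zero.*

*(ii) For each $R$ there is a constant $C_R$, depending only on $\nu$ and $R$, such that*
$$\int_t^\infty\!\!\int_{B_R}|v_\tau|\,d\mu_\tau\,d\tau\le C_R\,\varepsilon_t\qquad\text{for all }t\ge0.\tag{3.2}$$

*(iii) Almost surely $\ell<\infty$. The limit $X_\infty=\lim_{t\to\infty}X_t$ has law $\nu$, and for all $t$ and $R$,*
$$\mathbb E\min(\ell_t,1)\le\nu(B_R^c)+(1+C_{R+1})\,\varepsilon_t.\tag{3.3}$$

**Remark 3.1.** Suppose that $v$ is locally Lipschitz, and let $\mathcal T_t$ be the flow map of (2.1). Then $X_t=\mathcal T_t(X_0)$. Theorem 3.1 says that $\mathcal T=\lim_{t\to\infty}\mathcal T_t$ exists $\mu$-almost everywhere and that $\mathcal T_\#\mu=\nu$.

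**Remark 3.2.** Almost sure finiteness cannot be improved to finite mean. For a Gaussian reference and a Cauchy target the KL divergence is finite, but $\mathbb E\,\ell\ge\mathbb E|X_\infty-X_0|=\infty$.

## 4 Sharp bounds on the mean path length

### 4.1 An isoperimetric bound

For a set $A$ of locally finite perimeter, let $\mathrm{Per}_\nu(A)$ be the integral of $p$ over its reduced boundary. Define
$$\Lambda(\theta)=\sup\{\mu(A)-\nu(A):\nu(A)=\theta\},\qquad 0<\theta<1 .$$
This is the height above the diagonal of the ROC curve of the density-ratio test between $\mu$ and $\nu$.

**Theorem 4.1.** *Let $I:(0,1)\to(0,\infty)$ be a Borel function such that $\mathrm{Per}_\nu(A)\ge I(\nu(A))$ whenever $0<\nu(A)<1$. Then, for every $f$,*
$$\mathbb E\,\ell\le\int_0^1\frac{\Lambda(\theta)}{I(\theta)}\,d\theta.\tag{4.1}$$

### 4.2 Multimodal targets

Let
$$\nu=\sum_{i=1}^n\pi_i\,N(\xi_i,\sigma^2\mathbf I_m),\qquad \pi_i>0.\tag{4.2}$$
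Let $D$ be such that joining all pairs of centers at distance at most $D$ gives a connected graph. The smallest such $D$ is the length of the longest edge of a minimum spanning tree.

For a permutation $\rho$ of $\{1,\dots,n\}$, consider the chain of Gaussians on the line
$$\nu_\rho=\sum_{i=1}^n\pi_{\rho(i)}\,N((i-1)D,\sigma^2).$$
Let $p_\rho$ and $G_\rho$ be its density and distribution function, and put $I_\rho=p_\rho\circ G_\rho^{-1}$.

**Lemma 4.1.** *The mixture (4.2) satisfies $\mathrm{Per}_\nu(A)\ge\min_\rho I_\rho(\nu(A))$ whenever $0<\nu(A)<1$.*

**Theorem 4.2.** *If the weights in (4.2) are equal, then for every $f$, every $\mu$ and every dimension $m$,*
$$\mathbb E\,\ell\le\frac{(n-1)D}{2}+\sigma\sqrt{2\,\mathrm{KL}(\mu\|\nu)}.\tag{4.3}$$
*For arbitrary weights, the same bound holds after multiplication by $n!$.*

**Remark 4.1 (sharpness).** Take equal weights and $\xi_i=(i-1)De_1$, and let $r_0$ be a nonincreasing function of $x_1$. With $I=I_\rho$, the right side of (4.1) equals
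$$\int_{\mathbb R}\big[\mu(x_1\le a)-\nu(x_1\le a)\big]\,da.$$
This is the $\mathcal W_1$ distance between the first marginals, which is at most $\mathbb E|X_\infty-X_0|\le\mathbb E\,\ell$. So (4.1) is an equality for every $f$.

If $n=1$ and $\mu$ is a translate of $\nu$, then (4.3) is also an equality. If $\mu=N(\xi_1,\sigma^2\mathbf I_m)$, then $\mathbb E\,\ell=(n-1)D/2$ and $\mathrm{KL}(\mu\|\nu)\le\log n$. Letting $\sigma\to0$ shows that the first term of (4.3) cannot be reduced either.

**Remark 4.2 (comparison with the log-Sobolev bound).** For the KL flow, the argument of Otto and Villani (2000) gives
$$(\mathbb E\,\ell^2)^{1/2}\le\sqrt{2C_{\rm LS}\,\mathrm{KL}(\mu\|\nu)},$$
where $C_{\rm LS}$ is the log-Sobolev constant of $\nu$. Already for two modes, $C_{\rm LS}/\sigma^2$ grows exponentially in $D^2/\sigma^2$; see Chen, Chewi and Niles-Weed (2021).

In contrast, (4.3) stays bounded as $\sigma\to0$ for a fixed Gaussian reference. Bounding $p$ below by its nearest component gives
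$$\limsup_{\sigma\to0}\mathbb E\,\ell\le\frac{(n-1)D}{2}+\Big(\mathbb E\min_i|X_0-\xi_i|^2\Big)^{1/2}.$$

## 5 The limiting map and the forward Euler method

Suppose now that $p$ and $f$ are smooth. Call an $f$-flow *regular* if $r$ is smooth and positive on $[0,\infty)\times\mathbb R^m$ and $\log r$ is bounded on $[0,\infty)\times B_R$ for each $R$.

For a step size $s>0$, define
$$\mathcal T^s_k=(\mathrm{Id}+sv_{(k-1)s})\circ\cdots\circ(\mathrm{Id}+sv_0).$$
These Euler maps use the velocities of the continuous flow. So does the proof of the finite-horizon error bound of Gao et al. (2020, Proposition 3.2).

**Theorem 5.1.** *Let $q$ be smooth and positive, let $\mathbb D_f(\mu\|\nu)<\infty$, and consider the flow constructed in Proposition 3.1.*

*(i) The flow is regular if $f(u)=u\log u$. It is regular for every $f$ if $\log r_0$ is bounded.*

*(ii) If the flow is regular, the set $\Omega$ of initial points with bounded trajectories is open and $\mu(\Omega)=1$. The maps $\mathcal T_t$ converge in $C^\infty_{\rm loc}(\Omega)$ to a diffeomorphism $\mathcal T$ onto an open set of full $\nu$-measure, and*
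$$\det\nabla\mathcal T=q/(p\circ\mathcal T).$$

*(iii) If the flow is regular and $K\subset\Omega$ is compact, there are $s_0,C>0$ with the following property. For $s\le s_0$, the maps $\mathcal T_k^s$ converge uniformly on $K$ as $k\to\infty$, and*
$$\sup_{k\ge0}\,\sup_{x\in K}|\mathcal T_k^s(x)-\mathcal T_{ks}(x)|\le Cs.$$

## 6 Related work

Gao et al. (2019, 2020) use $f$-divergence flows for generative learning. The latter paper obtains convergence of the law under strong geodesic convexity. Chewi et al. (2020) prove rates for the $\chi^2$ flow under functional inequalities, and Huang and Zhang (2023) prove convergence of the law for the Jensen–Shannon flow. McBride et al. (2026) study the limitations of Wasserstein gradient flows on multimodal targets.

The closest results on trajectories concern the KL flow. Finite length follows from a log-Sobolev inequality (Otto and Villani, 2000), and more generally from Łojasiewicz-type inequalities (Hauer and Mazón, 2019). The limiting map has been constructed and studied under convexity or curvature hypotheses on the equilibrium measure (Kim and Milman, 2012; Fathi, Mikulincer and Shenfeld, 2024). Chewi, Eichinger and Pooladian (2026) study its stability. It generally differs from the optimal transport map (Tanana, 2021; Lavenant and Santambrogio, 2022). We know of no earlier theorem giving convergence of trajectories for an arbitrary positive target, even for KL. Nor do we know an earlier length bound for general Gaussian mixtures that is uniform in the barrier height.

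Our tools have classical sources.

- Combining the coarea formula, the Cauchy–Schwarz inequality and isoperimetry is the method of Maz'ya (1969) and Talenti (1976). It gives elliptic gradient bounds of the same form as (4.1).
- Bandle (1976) and Vázquez (1982) apply this method to integrated rearrangements of parabolic solutions. Lemma A.1 is a localized form of their differential inequality that retains the actual perimeters of the level sets.
- Step 3 of the proof of Theorem 3.1 is a truncation estimate of the kind used by Boccardo and Gallouët (1989).
- Monotone sums of sorted values are used to prove convergence in consensus dynamics by Hendrickx and Tsitsiklis (2013).

What we add is the application to path length, the treatment of extreme ranks without a global isoperimetric hypothesis, and the comparison of a mixture with a chain.

## 7 Conclusion and future work

The particles of an $f$-divergence flow converge for every positive $C^1$ target. Their mean path length is controlled by the isoperimetry of the target, independently of the divergence and of the mixing time.

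Our results concern exact population velocities. They do not cover errors in density-ratio estimation, or Euler schemes that recompute the ratio from the discrete iterates. The constants in Theorems 3.1 and 5.1 may depend badly on the dimension, unlike those in Theorem 4.2. We do not know whether (4.3) has an analogue for $\mathbb E\,\ell^2$, or whether the factor $n!$ for unequal weights can be replaced by a polynomial.

## References

- L. Ambrosio, N. Gigli and G. Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.
- L. Ambrosio, A. Mondino and G. Savaré (2019). Nonlinear diffusion equations and curvature conditions in metric measure spaces. *Mem. Amer. Math. Soc.* 262.
- C. Bandle (1976). On symmetrizations in parabolic equations. *J. Analyse Math.* 30.
- L. Boccardo and T. Gallouët (1989). Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.* 87.
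- C. Borell (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.
- J. Carrillo (1999). Entropy solutions for nonlinear degenerate problems. *Arch. Ration. Mech. Anal.* 147.
- H.-B. Chen, S. Chewi and J. Niles-Weed (2021). Dimension-free log-Sobolev inequalities for mixture distributions. *J. Funct. Anal.* 281.
- S. Chewi, K. Eichinger and A.-A. Pooladian (2026). Near-Lipschitz stability of the Kim–Milman flow map. arXiv:2606.23383.
- S. Chewi, T. Le Gouic, C. Lu, T. Maunu and P. Rigollet (2020). SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. *NeurIPS*.
- M. Fathi, D. Mikulincer and Y. Shenfeld (2024). Transportation onto log-Lipschitz perturbations. *Calc. Var. PDE* 63.
- Y. Gao, J. Huang, Y. Jiao, J. Liu, X. Lu and Z. Yang (2020). Generative learning with Euler particle transport. arXiv:2012.06094.
- Y. Gao, Y. Jiao, Y. Wang, Y. Wang, C. Yang and S. Zhang (2019). Deep generative learning via variational gradient flow. *ICML*.
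- D. Hauer and J. M. Mazón (2019). Kurdyka–Łojasiewicz–Simon inequality for gradient flows in metric spaces. *Trans. Amer. Math. Soc.* 372.
- J. M. Hendrickx and J. N. Tsitsiklis (2013). Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automat. Control* 58.
- Y.-J. Huang and Y. Zhang (2023). GANs as gradient flows that converge. *J. Mach. Learn. Res.* 24.
- Y.-H. Kim and E. Milman (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354.
- O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva (1968). *Linear and Quasilinear Equations of Parabolic Type*. AMS.
- H. Lavenant and F. Santambrogio (2022). The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.* 133.
- V. G. Maz'ya (1969). On weak solutions of the Dirichlet and Neumann problems. *Trans. Moscow Math. Soc.* 20.
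- D. McBride, P. Khandagale, C. Garcia-Cardona and Y. T. Lin (2026). Wasserstein gradient flows and forward-only diffusion are not enough for multimodal sampling. arXiv:2610.02081.
- F. Otto and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.
- J. Palis and W. de Melo (1982). *Geometric Theory of Dynamical Systems*. Springer.
- G. Talenti (1976). Elliptic equations and rearrangements. *Ann. Scuola Norm. Sup. Pisa* 3.
- A. Tanana (2021). Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. *Commun. Contemp. Math.* 23.
- J. L. Vázquez (1982). Symétrisation pour $u_t=\Delta\varphi(u)$ et applications. *C. R. Acad. Sci. Paris* 295.

## A Appendix: Proofs

### A.1 Level-set estimates

Let $\omega$ be a measure of finite mass $M$ with a continuous positive density on an open set $O$. Write $\mathrm{Per}_\omega$ for the weighted perimeter inside $O$. For $g\in W^{1,1}_{\rm loc}(O)$ put
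$$\Theta(\lambda)=\omega(g>\lambda),\qquad\Pi(\lambda)=\mathrm{Per}_\omega(\{g>\lambda\}).$$
We have $\Pi=0$ when $\Theta\in\{0,M\}$, and we omit such levels from the integrals below.

By the coarea formula, $g_\#(|\nabla g|\omega)$ has density $\Pi$. In particular $\nabla g=0$ almost everywhere on the preimage of a null set. So $g_\#(|\nabla g|^2\omega)$ has a density $Q$ on any open interval where it is locally finite. There, Cauchy–Schwarz gives
$$\Big(\int_\lambda^{\lambda+h}\Pi\Big)^2\le\big(\Theta(\lambda)-\Theta(\lambda+h)\big)\int_\lambda^{\lambda+h}Q.$$
Dividing by $h^2$ and letting $h\to0$ yields
$$\Pi^2\le Q\,|\Theta'|\quad\text{a.e.}\tag{A.1}$$
Since $\Theta$ is monotone, every Borel function $\kappa\ge0$ satisfies
$$\int\kappa(\Theta(\lambda))\,|\Theta'(\lambda)|\,d\lambda\le\int_0^M\kappa(\theta)\,d\theta.\tag{A.2}$$

We use the relative isoperimetric inequality
$$\mathrm{Per}_\omega(A)\ge I_\omega(\omega(A)),\qquad I_\omega(\theta)=c_\omega\min(\theta,M-\theta)^{1-1/N},\quad c_\omega>0,\tag{A.3}$$
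in two cases.

- If $\omega$ is the restriction of $\nu$ to a ball, it holds with $N=m$, because $p$ is bounded above and below there.
- If $\omega=\zeta_R\nu$ with $\zeta_R=(1-|x|^2/(4R^2))_+^3\in C^2_c$, it holds with $N=m+6$. To see this, apply the unweighted inequality in the ball of radius $2R$ in $\mathbb R^{m+6}$ to $A\times\mathbb R^6$. The fibre over $x$ has volume proportional to $\zeta_R(x)$.

In both cases $1/I_\omega$ is integrable on $(0,M)$.

For an $f$-flow and $0<\theta<M$, define the decreasing rearrangement and its integral by
$$r_t^*(\theta)=\inf\{a\ge0:\omega(r_t>a)\le\theta\},\qquad F_t^\omega(\theta)=\int_0^\theta r_t^*.$$
We use the standard formula
$$F_t^\omega(\theta)=\min_{a\ge0}\Big\{a\theta+\int(r_t-a)_+\,d\omega\Big\},\tag{A.4}$$
in which the minimum is attained at $a=r_t^*(\theta)$.

For $\omega=\nu$ we write $F_t$. Then
$$F_t(\theta)\ge\theta,\qquad F_0(\theta)-\theta=\Lambda(\theta),\qquad\max_\theta\,(F_t(\theta)-\theta)=\varepsilon_t/2.$$

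**Lemma A.1.** *Consider either of the following cases:*

- *$\omega=\nu$ and $S_t=0$;*
- *$\omega=\zeta_R\nu$ and $S_t=\int|w_t-c_t|\,|L\zeta_R|\,d\nu$, where $c\in L^1_{\rm loc}([0,\infty))$ is arbitrary.*

*Let $\Theta_t,\Pi_t$ correspond to $g=w_t$. Then $F_t^\omega(\theta)-\int_0^tS$ is nonincreasing in $t$. Moreover, for every Borel $\kappa\ge0$,*
$$\int_0^T\!\!\int\kappa(\Theta_t)\,\Pi_t^2\,d\lambda\,dt\le\int_0^M\kappa(\theta)\Big[F_0^\omega(\theta)-F_T^\omega(\theta)+\int_0^TS_t\,dt\Big]d\theta.\tag{A.5}$$

**Proof.** Define the continuous function
$$H(t,a)=\int(r_t-a)_+\,d\omega-\int_0^tS,\qquad a\ge0.$$
Let $0\le\chi\in C_c(J)$, and use $\psi(z)=\int_{-\infty}^z\chi$ in (3.1). Then
$$\beta(u)=\int\chi(\lambda)\,(u-P^{-1}\lambda)_+\,d\lambda.$$

In the first case, let $\zeta\uparrow1$ with $\|\nabla\zeta\|_\infty\to0$, which removes the term containing $\nabla\zeta$. In the second case, take $\zeta=\zeta_R$ and let $\Psi'=\psi$. Since $\int L\zeta_R\,d\nu=0$,
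$$-\int\psi(w_t)\nabla\zeta_R\cdot\nabla w_t\,d\nu=\int\big(\Psi(w_t)-\Psi(c_t)\big)L\zeta_R\,d\nu\le S_t\int\chi .$$
In both cases we obtain
$$\int_{t_1}^{t_2}\!\!\int\chi(w)|\nabla w|^2d\omega\,dt\le\int\chi(\lambda)\big[H(t_1,P^{-1}\lambda)-H(t_2,P^{-1}\lambda)\big]d\lambda.\tag{A.6}$$
By continuity, $H(\cdot,a)$ is nonincreasing for every $a\ge0$. By (A.4), so is $\widehat F_t(\theta)=F_t^\omega(\theta)-\int_0^tS$.

The image of $|\nabla w|^2d\omega\,dt$ under $(t,x)\mapsto(t,w_t(x))$ is absolutely continuous. By (A.6) it is locally finite on $[0,\infty)\times J$. Call its density $Q_t(\lambda)$. For almost every $\lambda\in J$, (A.6) gives
$$\int_{t_1}^{t_2}Q_t(\lambda)\,dt\le H(t_1,P^{-1}\lambda)-H(t_2,P^{-1}\lambda),$$
first for rational times and then for all times by continuity. Put
$$h_t(a)=\liminf_{j\to\infty}j\,[H(t,a)-H(t+1/j,a)]\ge0.$$
By Lebesgue differentiation, $Q_t(\lambda)\le h_t(P^{-1}\lambda)$ for almost every $(t,\lambda)$.

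If $\lambda\in J$ and $\Theta_t'(\lambda)<0$, then $r_t^*(\Theta_t(\lambda))=P^{-1}\lambda$. Also $\Pi_t=0$ outside $\overline J$. Thus (A.1) and (A.2) give, for almost every $t$,
$$\int\kappa(\Theta_t)\,\Pi_t^2\,d\lambda\le\int_0^M\kappa(\theta)\,h_t(r_t^*(\theta))\,d\theta.\tag{A.7}$$

Finally, $a=r_t^*(\theta)$ is optimal in (A.4) at time $t$ and admissible at time $t+1/j$. Hence
$$H(t,a)-H(t+1/j,a)\le\widehat F_t(\theta)-\widehat F_{t+1/j}(\theta).$$
Fatou's lemma and continuity of $\widehat F$ in time yield
$$\int_0^Th_t(r_t^*(\theta))\,dt\le\widehat F_0(\theta)-\widehat F_T(\theta).$$
Integrating (A.7) in time proves (A.5). ∎

### A.2 Proofs for Section 3

**Proof of Proposition 3.1.** Suppose first that $0<a\le r_0\le A<\infty$. Modify $P$ outside $[a,A]$ so that $P'$ is bounded above and below by positive constants.

For such nonlinearities and data in $L^2(\nu)$, equation (2.2) has a unique solution in $L^2(0,T;H^1(\nu))\cap H^1(0,T;H^1(\nu)')$. The solution map preserves mass and order and is an $L^1(\nu)$ contraction (Ambrosio, Mondino and Savaré, 2019, Section 3). Hence $a\le r_t\le A$, and the modification plays no role. The chain rule in this space gives (3.1) with equality, together with
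$$\int_0^\infty\!\!\int\frac{|\nabla w|^2}{r}\,d\nu\,dt\le\int f(r_0)\,d\nu.\tag{A.8}$$

For general $r_0\ne1$ and large $j$, choose $0<a_j<1<A_j$ with
$$\int(a_j-r_0)_+\,d\nu=\int(r_0-A_j)_+\,d\nu=1/j.$$
Let $r_0^j$ be $r_0$ truncated to $[a_j,A_j]$. It has unit mass. Its divergence is at most $\mathbb D_f(\mu\|\nu)$, because $f(u)-f'(1)(u-1)$ decreases as $u$ moves toward $1$. By contraction, the solutions $r^j$ converge to some $r$ in $L^1(\nu)$, uniformly in time.

Fix $T$. The family $\{r_t^j:t\le T\}$ is uniformly integrable. By (A.8) and Cauchy–Schwarz, the gradients $\nabla w^j$ are uniformly integrable for $dt\,d\nu$. They are also bounded in $L^2(0,T;L^1(\nu))$.

Uniform integrability gives an $A$ such that, for every sufficiently large ball $B$,
$$\nu\big(B\cap\{1/4\le r_t^j\le A\}\big)\ge1/(4A)\qquad\text{for all } j \text{ and } t\le T.$$
The Sobolev–Poincaré inequality therefore bounds $w^j$ in $L^2(0,T;L^{1+1/m}(B))$. Along a subsequence, $w^j\to P(r)$ almost everywhere and in $L^1_{\rm loc}$, and $\nabla w^j\rightharpoonup\nabla P(r)$ in $L^1(dt\,d\nu)$.

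The quadratic term in (3.1) is $\zeta|\nabla\Gamma(w)|^2$ with $\Gamma'=\sqrt{\psi'}$, so its integral is lower semicontinuous. The other terms converge. Thus $r$ is an $f$-flow, and (A.8) passes to the limit by convexity.

The superposition principle states that a narrowly continuous solution of the continuity equation with $\int\!\!\int|v|^2d\mu_t\,dt<\infty$ is the family of marginals of a random integral curve of $v$ (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1). Applying it on unit time intervals and gluing gives a particle process. ∎

**Proof of Theorem 3.1.** Write $\varepsilon=\varepsilon_0$. In this proof $r_t^*$ is the rearrangement with respect to $\nu$.

*Step 1: the middle ranks, and part (i).* For $0<\delta\le1/4$ put
$$i_\delta=\inf\{\mathrm{Per}_\nu(A):\delta\le\nu(A)\le1-\delta\},\qquad\eta_t=P(r_t^*(\delta))-P(r_t^*(1-\delta)).$$
The quantity $\eta_t$ is finite for almost every $t$. Applying (A.3) on a ball of $\nu$-mass at least $1-\delta/2$ shows that $i_\delta>0$.

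Every level between $P(r_t^*(1-\delta))$ and $P(r_t^*(\delta))$ has $\Theta_t\in[\delta,1-\delta]$. Lemma A.1 with $\omega=\nu$ and $\kappa=\mathbf 1_{[\delta,1-\delta]}$ therefore gives
$$\int_0^\infty\eta_t\,dt\le\frac{\varepsilon}{2i_\delta^2}.\tag{A.9}$$

By the same lemma, $F_t$ decreases to a function $F_\infty$ with $\theta\le F_\infty(\theta)\le F_0(\theta)$. By (A.9), $\eta_t\to0$ along a sequence of times tending to infinity. Since $r_t^*(\delta)\le1/\delta$ and $P$ is strictly increasing, $r_t^*(\delta)-r_t^*(1-\delta)\to0$ along that sequence.

It follows that $F_\infty$ is affine on $[\delta,1-\delta]$ for every $\delta$. Its limits at the endpoints are $0$ and $1$, so $F_\infty(\theta)=\theta$. By Dini's theorem the convergence is uniform, which proves (i).

*Step 2: a moving level of bounded variation.* Define the trimmed mean and its image
$$b_t=2\big(F_t(3/4)-F_t(1/4)\big),\qquad c_t=P(b_t).$$
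The function $b$ is continuous and is a difference of two monotone functions. Its total variation satisfies $\operatorname{Var}(b)\le2\varepsilon$. Also $|b_0-1|\le\varepsilon$ and $b_t\to1$.

Since $r_t^*(3/4)\le b_t\le r_t^*(1/4)$, both $\{w_t\ge c_t\}$ and $\{w_t\le c_t\}$ have $\nu$-mass at least $1/4$. Hence $|c_t|\le8\int_B|w_t|\,d\nu$ for a ball with $\nu(B)\ge7/8$, so $c\in L^1_{\rm loc}([0,\infty))$. The same bounds on $b_t$ give
$$\nu(|w_t-c_t|>\eta_t)\le2\delta.\tag{A.10}$$

For $a>0$, let $\psi$ approach $\operatorname{sign}(\cdot-P(a))$ in (3.1) and discard the nonnegative quadratic term. This gives
$$\int_{t_1}^{t_2}\!\!\int\operatorname{sign}(r-a)\,\nabla\zeta\cdot\nabla w\,d\nu\,dt\le\int\zeta\big(|r_{t_1}-a|-|r_{t_2}-a|\big)d\nu.$$
The choice $\psi=1$ gives the same inequality for $a=0$.

Fix $T<\infty$ and partition $[0,T]$. Apply the inequality on $[t_j,t_{j+1}]$ with $a=b_{t_j}$, and sum over $j$. The right side is at most $\int\zeta G\,d\nu$, where
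$$G=|r_0-b_0|+\operatorname{Var}(b),\qquad\|G\|_{L^1(\nu)}\le4\varepsilon.$$
Let the mesh tend to zero. Dominated convergence applies because $\nabla w_t=0$ almost everywhere on $\{r_t=b_t\}$. We conclude that the function
$$U(x)=\int_0^T|w_t(x)-c_t|\,dt$$
belongs to $W^{1,1}_{\rm loc}$, has $\nabla U\in L^1(\nu)$, and satisfies
$$\int\nabla\zeta\cdot\nabla U\,d\nu\le\int\zeta G\,d\nu\qquad\text{for all }0\le\zeta\in C^1_c.\tag{A.11}$$

*Step 3: the oscillation of $U$.* From here on, $C$ depends only on $\nu$ and $R$. In particular it does not depend on $\delta$ or $T$.

Testing (A.11) with $\zeta/p$ gives $-\Delta U\le G+\nabla\log p\cdot\nabla U$ in distributions. The mollifications $U_j$ therefore satisfy $-LU_j\le G_j$, where $G_j\to G$ in $L^1_{\rm loc}$.

Let $\psi\in C^1$ be nondecreasing with $0\le\psi\le1$. Multiplying by $\zeta\psi(U_j)$ and integrating gives
$$\int\zeta\psi'(U_j)|\nabla U_j|^2d\nu\le\int\zeta|G_j|\,d\nu+\int|\nabla\zeta||\nabla U_j|\,d\nu.$$
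Let $j\to\infty$ using Fatou's lemma. Then let $\zeta\uparrow1$ with $\|\nabla\zeta\|_\infty\to0$. We get
$$\int\psi'(U)|\nabla U|^2d\nu\le4\varepsilon.$$

For $g=U$ and $\omega=\nu|_{B_{2R}}$, this implies $Q\le4\varepsilon$ almost everywhere. By (A.1)–(A.3),
$$\int_{B_{2R}}|\nabla U|\,d\nu=\int\Pi\,d\lambda\le\int\frac{\Pi^2}{I_\omega(\Theta)}\,d\lambda\le4\varepsilon\int_0^M\frac{d\theta}{I_\omega(\theta)}\le C\varepsilon.$$
The $L^1$ Poincaré inequality on $B_{2R}$ now yields
$$\int_{B_{2R}}U\,d\nu\le C\int_{B_R}U\,d\nu+C\varepsilon.\tag{A.12}$$

*Step 4: absorbing the extreme ranks, and part (ii).* Let
$$Z=\int_0^T\!\!\int_{B_R}|\nabla w_t|\,d\nu\,dt,$$
which is finite by the definition of an $f$-flow. Apply Lemma A.1 with $\omega=\zeta_R\nu$, with $\kappa=1/I_\omega$, and with the function $c$ from Step 2.

We have $\zeta_R\ge(3/4)^3$ on $B_R$. By (A.4) and part (i), $|F_0^\omega-F_T^\omega|\le\|r_0-r_T\|_{L^1(\nu)}\le2\varepsilon$. The lemma and (A.12) therefore give
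$$Z\le C\varepsilon+C\int_{B_{2R}}U\,d\nu\le C\varepsilon+C\int_{B_R}U\,d\nu.\tag{A.13}$$

Take $\delta\le\nu(B_R)/4$, and put $g_t=(|w_t-c_t|-\eta_t)_+$. By (A.10), each set $\{g_t>\lambda\}$ with $\lambda>0$ has mass at most $2\delta\le\nu(B_R)/2$. By (A.3), its mass in $B_R$ is at most $C\delta^{1/m}$ times its perimeter in $B_R$. Integrating over $\lambda$ gives
$$\int_{B_R}g_t\,d\nu\le C\delta^{1/m}\int_{B_R}|\nabla w_t|\,d\nu.$$
Together with (A.9), this yields
$$\int_{B_R}U\,d\nu\le\frac{\varepsilon}{2i_\delta^2}+C\delta^{1/m}Z.\tag{A.14}$$

Insert (A.14) in (A.13). Choose $\delta=\delta(\nu,R)$ so small that the coefficient of $Z$ on the right is at most $1/2$. Then $Z\le C_R\varepsilon$, uniformly in $T$. This is (3.2) at $t=0$. The general case follows because a flow restarted at time $t$ is again an $f$-flow.

For later use, (A.14) also gives
$$\int_0^\infty\!\!\int_{B_R}|w_t-c_t|\,d\nu\,dt<\infty.\tag{A.15}$$

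*Step 5: part (iii).* If $X_t\in B_R$, then after time $t$ the particle travels a distance of at least $\min(\ell_t,1)$ inside $B_{R+1}$. Hence
$$\mathbb E\min(\ell_t,1)\le\mu_t(B_R^c)+C_{R+1}\varepsilon_t,$$
which implies (3.3).

Paths have finite length on bounded time intervals, so $\ell=\infty$ forces $\ell_t=\infty$ for every $t$. Letting $t\to\infty$ and then $R\to\infty$ in (3.3) gives $\mathbb P(\ell=\infty)=0$. Thus $X_\infty$ exists, and it has law $\nu$ by part (i). ∎

### A.3 Proofs for Section 4

**Proof of Theorem 4.1.** Use the coarea formula, the inequality $\Pi_t\ge I(\Theta_t)$, and Lemma A.1 with $\omega=\nu$ and $\kappa=1/I$. This gives
$$\int_0^T\!\!\int|\nabla w_t|\,d\nu\,dt=\int_0^T\!\!\int\Pi_t\,d\lambda\,dt\le\int_0^T\!\!\int\frac{\Pi_t^2}{I(\Theta_t)}\,d\lambda\,dt\le\int_0^1\frac{F_0(\theta)-F_T(\theta)}{I(\theta)}\,d\theta.$$
Since $F_T(\theta)\ge\theta$, the last numerator is at most $\Lambda(\theta)$. Let $T\to\infty$ and use (2.3). ∎

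**Proof of Lemma 4.1.** By scaling, assume $\sigma=1$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Define $z_i$ by $N(\xi_i,\mathbf I_m)(A)=\Phi(z_i)$.

The Gaussian isoperimetric inequality (Borell, 1975) states that a set of standard Gaussian mass $\Phi(z)$ has Gaussian perimeter at least $\varphi(z)$. Therefore
$$\mathrm{Per}_\nu(A)\ge\sum_i\pi_i\varphi(z_i).$$

The Neyman–Pearson lemma gives $|z_i-z_j|\le|\xi_i-\xi_j|$. Relabel the components so that $z_1\ge\dots\ge z_n$, and let $\rho$ be this ordering. For each $i<n$, some edge of the graph joins $\{1,\dots,i\}$ to its complement. Hence $z_i-z_{i+1}\le D$.

Let $x=G_\rho^{-1}(\nu(A))$, and put
$$y_i=x-(i-1)D,\qquad d_i=\Phi(y_i)-\Phi(z_i).$$
Then $\sum_i\pi_id_i=0$, and $y_i-z_i$ is nonincreasing in $i$. So there is an index $j$ with $d_i\ge0$ for $i\le j$ and $d_i\le0$ for $i>j$.

The function $\varphi\circ\Phi^{-1}$ is concave, with derivative $-z$ at $\Phi(z)$. Consequently
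$$\sum_i\pi_i\big(\varphi(y_i)-\varphi(z_i)\big)\le-\sum_i\pi_iz_id_i=-\sum_i\pi_i(z_i-z_j)d_i\le0.$$
Since $\sum_i\pi_i\varphi(y_i)=p_\rho(x)=I_\rho(\nu(A))$, the lemma follows. ∎

**Proof of Theorem 4.2.** Assume that $\mathcal K=\mathrm{KL}(\mu\|\nu)$ is finite. Fix $\rho$, and let $\mu_\rho$ have density $r_0^*\circ G_\rho$ with respect to $\nu_\rho$. Its distribution function is $F_0\circ G_\rho$. By equimeasurability, $\mathrm{KL}(\mu_\rho\|\nu_\rho)=\mathcal K$, so $\mu_\rho$ has a finite first moment.

Substituting $\theta=G_\rho(x)$ gives
$$\int_0^1\frac{\Lambda}{I_\rho}\,d\theta=\int_{\mathbb R}\big(F_0(G_\rho(x))-G_\rho(x)\big)\,dx=\int x\,d\nu_\rho-\int x\,d\mu_\rho.$$
All centers of $\nu_\rho$ are nonnegative. For $a>0$, the Donsker–Varadhan inequality therefore gives
$$-a\int x\,d\mu_\rho\le\mathcal K+\log\int e^{-ax}d\nu_\rho\le\mathcal K+\frac{a^2\sigma^2}{2}.$$
Optimizing in $a$ yields
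$$\int_0^1\frac{\Lambda}{I_\rho}\,d\theta\le\int x\,d\nu_\rho+\sigma\sqrt{2\mathcal K}.$$

For equal weights, all the $I_\rho$ coincide and $\int x\,d\nu_\rho=(n-1)D/2$. Theorem 4.1 and Lemma 4.1 then give (4.3).

For arbitrary weights, use $1/\min_\rho I_\rho\le\sum_\rho1/I_\rho$. The average of $\int x\,d\nu_\rho$ over the $n!$ permutations is again $(n-1)D/2$. ∎

### A.4 Proof for Section 5

**Proof of Theorem 5.1.** We use two standard consequences of the De Giorgi–Nash and Schauder estimates (Ladyzhenskaya, Solonnikov and Ural'tseva, 1968, Chapters III–V).

- A solution of (2.2) with $\log r$ bounded on a cylinder is smooth, with bounds on all derivatives in smaller cylinders. It is smooth up to $t=0$ if the initial datum is.
- For a linear uniformly parabolic equation with smooth coefficients, every derivative of a solution on a smaller cylinder is bounded by a constant times the $L^1$ norm of the solution on the larger cylinder.

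*(i)* If $\log r_0$ is bounded, then so is $\log r$ by the proof of Proposition 3.1, and the flow is regular.

For KL, equation (2.2) is linear. The solution is smooth up to $t=0$, and it is positive by the strong maximum principle. Theorem 3.1(i) and the interior estimate applied to $r-1$ give $r_t\to1$ locally uniformly. So the flow is regular.

*(ii)* Fix $R$ and an integer $l\ge1$. For each integer $j\ge2$, the function $g=r-b_j$ solves
$$\partial_tg=p^{-1}\nabla\cdot\big(pP'(r)\nabla g\big).$$
On $[j-1,j+2]\times B_{R+1}$, the ellipticity constants and the derivatives of the coefficients are bounded uniformly in $j$. Put
$$\alpha_j=\sup_{t\in[j,j+2]}\big(\|v_t\|_{C^l(B_R)}+\|\partial_tv_t\|_{C^0(B_R)}\big).$$
Since $v=-f''(r)\nabla g$, the interior estimate gives
$$\alpha_j\le C\int_{j-1}^{j+2}\!\!\int_{B_{R+1}}\big(|r_t-b_t|+|b_t-b_j|\big)\,d\nu\,dt.$$
For large $t$ we have $|r_t-b_t|\le C|w_t-c_t|$ on $B_{R+1}$, because the flow is regular and $b_t\to1$. Now (A.15) and $\operatorname{Var}(b)<\infty$ imply
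$$\sum_{j\ge0}\alpha_j<\infty\qquad\text{for every }R\text{ and }l.\tag{A.16}$$

Suppose the trajectory of $x$ stays in $B_R$. Choose $\tau$ with $\int_\tau^\infty\|v_t\|_{C^0(B_{R+2})}\,dt<1$. Trajectories starting near $x$ stay in $B_{R+1}$ until time $\tau$, and they cannot leave $B_{R+2}$ afterwards. So $\Omega$ is open, and trajectories from a compact subset of $\Omega$ stay in one ball. Theorem 3.1 gives $\mu(\Omega)=1$.

Apply (A.16) and Grönwall's inequality to (2.1) and its spatial derivatives. This shows that $\mathcal T_t$ converges in $C^\infty_{\rm loc}(\Omega)$. The limit satisfies
$$\det\nabla\mathcal T=\exp\int_0^\infty(\nabla\cdot v_t)(\mathcal T_t)\,dt>0.$$
If the trajectories of $x$ and $y$ stay in $B_R$, then
$$|\mathcal T(x)-\mathcal T(y)|\ge|x-y|\exp\Big(-\int_0^\infty\|\nabla v_t\|_{C^0(B_R)}\,dt\Big).$$
Thus $\mathcal T$ is an injective local diffeomorphism. Since $\mathcal T_\#\mu=\nu$, its image has full measure, and the Jacobian equation follows by a change of variables.

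*(iii)* Choose $R$ so that all trajectories from $K$ stay in $B_{R-1}$, and let $s\le1$. Write $e_k=\sup_K|\mathcal T_k^s-\mathcal T_{ks}|$.

Along an exact trajectory, $\ddot X=\partial_tv+(\nabla v)v$. As long as $e_k\le1$, Taylor's formula therefore gives
$$e_{k+1}\le\big(1+Cs\,\alpha_{\lfloor ks\rfloor}\big)e_k+Cs^2\alpha_{\lfloor ks\rfloor}.$$
Moreover $\sum_ks\,\alpha_{\lfloor ks\rfloor}\le2\sum_j\alpha_j$. The discrete Grönwall inequality gives $e_k\le Cs$, with $C$ independent of $k$ and $s$. For small $s$ this bound keeps $e_k\le1$, so it holds for all $k$ by induction.

Finally, $\sup_K|\mathcal T_{k+1}^s-\mathcal T_k^s|\le s\,\alpha_{\lfloor ks\rfloor}$ is summable in $k$. Hence the Euler maps converge uniformly on $K$. ∎
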